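\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\scr}{sc}
\DeclareMathOperator{\NOR}{NOR}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nl}{n_{\mathrm l}}
\newcommand{\nul}{n_{\mathrm{ul}}}
\newcommand{\Rl}{R_{\mathrm l}}

\title{A Sharp Computational Threshold\\for Adversarially Robust Self-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long do pseudo-labels take to settle when the learner is trained against a distributional adversary? Najafi, Maeda, Koyama and Miyato combined self-training with Wasserstein robust learning, and left the convergence rate of the hard-label method open. We show that the answer has a sharp threshold in the strength of the adversary. Consider logistic regression on $n$ samples with a free intercept, weights of norm at most $B$, and quadratic transportation penalty $\gamma$. If $\gamma\ge B^2/8$, relabeling one class at a time reaches a local minimizer in polynomially many rounds on every dataset, and in $O(n^2)$ rounds if the inequality is strict. If $\gamma<B^2/8$, every relabeling schedule can need exponentially many rounds, and finding any local minimizer by any algorithm is PLS-hard. This holds even when all features come from a fixed set of five numbers. Thus robust training and self-training are each tractable, while their combination is hard. The quadratic bound extends to multi-class neural networks under the usual smoothness conditions.
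\end{abstract}

\section{Introduction}

Self-training is one of the main ways in which unlabeled data are used for adversarial robustness \cite{najafi,carmon}. A classifier labels the unlabeled samples, is retrained robustly on the result, and may then revise its labels. Najafi et al.\ \cite{najafi} wrote this procedure as the minimization of a single objective, which joins Semi-Supervised Learning (SSL) with Distributionally Robust Learning (DRL). For soft labels they gave a rate of convergence, but the bound diverges as the labels become hard. For hard labels they argued that a local minimizer is eventually reached \cite[Theorem C.1]{najafi}. The only bound available to them was exponential in the number of unlabeled samples, and they identified the true rate, that of self-training itself, as an open problem.

We resolve this problem in the worst case, for the loss and transportation cost used in their experiments: cross-entropy and squared Euclidean distance. The answer depends on the adversary. Against a weak adversary, or none, a small change to self-training makes it converge in polynomially many rounds. Against a stronger one, no schedule does so, even for linear classifiers. Moreover, no efficient algorithm finds a local minimizer unless all polynomial local search (PLS) problems can be solved efficiently. Table \ref{tab} summarizes the results.

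The boundary is a familiar one. Since \cite{sinha}, it has been standard to take the penalty $\gamma$ large enough to make the \emph{adversary's} problem concave. For logistic regression this means $\gamma\ge B^2/8$. The assumption looks unnecessary in that model, because for every $\gamma$ the adversary's problem is one-dimensional and supervised DRL is convex. We show that when labels are missing, it is exactly the boundary between polynomial time and PLS-hardness for the \emph{learner's} problem.

Section \ref{sec:not} fixes notation and Section \ref{sec:rel} discusses earlier work. Section \ref{sec:alg} gives the algorithm and its rate, Section \ref{sec:thr} the threshold, and Section \ref{sec:low} the unconditional lower bounds. Section \ref{sec:con} concludes. All proofs are in the appendices.

\begin{table}[t]
\centering
\caption{Worst-case complexity of robust logistic regression with $n$ samples, of which $\nul$ are unlabeled. The middle column includes the non-robust case $\gamma=\infty$.}\label{tab}
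\begin{tabular}{lcc}
\toprule
 & $\gamma\ge B^2/8$ & $\gamma<B^2/8$\\
\midrule
All labels observed & convex & convex\\
Rounds, one class at a time & $O(n^2)$; $O(n^4)$ at equality & $2^{\Omega(\nul)}$\\
Rounds, all classes at once & $2^{\Omega(\nul)}$ & $2^{\Omega(\nul)}$\\
Any local minimizer, any algorithm & polynomial time & PLS-hard\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}\label{sec:not}

A dataset has $n=\nl+\nul$ feature vectors $X_i$, of which $\nl$ carry labels from a finite set $\mathcal Y$. Every class is assumed to occur among the labeled samples. The \emph{supervision ratio} is $\eta=\nl/n$. For a loss $\ell$, a cost $c\ge0$ with $c(X,X)=0$, and $\gamma\in(0,\infty]$, the adversarial loss is
\[
\phi_\gamma(X,y;\theta)\triangleq\sup_{X'}\ \ell(X',y;\theta)-\gamma c(X',X),\qquad \phi_\infty\triangleq\ell .
\]
The adversary moves features only, and a smaller $\gamma$ makes it stronger. A \emph{labeling} $\boldsymbol y\in\mathcal Y^n$ is any completion of the observed labels. Put
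\begin{equation}\label{eq:R}
R(\theta,\boldsymbol y)\triangleq\frac1n\sum_{i}\phi_\gamma(X_i,y_i;\theta),\qquad
\hat R(\theta)\triangleq\min_{\boldsymbol y}R(\theta,\boldsymbol y).
\end{equation}
Up to an additive constant, $\hat R$ is the semi-supervised adversarial risk of \cite{najafi} with hard labels ($\lambda=-\infty$ there). The \emph{labels of $\theta$} are any labeling that attains the minimum in \eqref{eq:R}. The \emph{supervised estimate} minimizes $\Rl$, the average of $\phi_\gamma$ over the labeled samples.

Norms are Euclidean unless marked otherwise. We write $\sig(t)=1/(1+e^{-t})$ and $t_+=\max\{t,0\}$, and $H$ is the binary entropy in nats. A search problem is \emph{PLS-hard} if every problem in PLS \cite{jpy} reduces to it, through polynomial-time maps that send instances forward and arbitrary solutions back. We use the theorem of \cite{sy} that the following problem is PLS-complete: given a graph with nonnegative integer edge weights, find a cut whose weight cannot be increased by moving one vertex.

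\subsection{Background and Related Works}\label{sec:rel}

The statistical side of robust learning has advanced considerably since \cite{najafi}. Unlabeled data can reduce the number of labels required \cite{carmon,ahm}, and VC classes are robustly learnable at optimal rates \cite{montasser,hs}. These results do not concern the running time of self-training. Classical analyses of self-training and label switching prove monotonicity or finite termination \cite{amini,joachims}. More recent ones bound the error under assumptions on the distribution \cite{wei,frei}. We know of no published worst-case polynomial bound or hardness result for \eqref{eq:R}.

The closest complexity results concern clustering and quadratic programming. Lloyd's method can take exponential time \cite{vattani} and can solve PSPACE-complete problems \cite{rw}. Single-point local search for $k$-means is PLS-complete \cite{manthey}. For general quadratic programs, local minimizers are NP-hard to find \cite{az} and KKT points are CLS-complete \cite{fghs}. Problems such as local Max-Cut become easy when their weights are small integers. Our hardness result holds with features of constant size.

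Several ingredients of the proofs have precedents. The gain from a single reassignment is central to the analysis of Hartigan's method \cite{tv}. Geometrically decreasing weights in local search reductions go back to \cite{krentel}. Our quadratic gates are a variant of the gates with slack variables in \cite{fghs}. Symmetric threshold networks are known to have exponential transients \cite{goles} and PLS-complete stable states \cite{sy}. We need positive semidefinite versions of both facts, and prove them here. Adding a large diagonal does not suffice, since it makes every state stable. Our counter uses the C-elements of asynchronous circuit design \cite{muller}.

\section{Proposed Framework}

An unlabeled sample $i$ is \emph{unstable} at $(\theta,\boldsymbol y)$ if $\phi_\gamma(X_i,y';\theta)\le\phi_\gamma(X_i,y_i;\theta)$ for some $y'\ne y_i$. If no sample is unstable and $\phi_\gamma$ is continuous in $\theta$, then $\hat R$ agrees with $R(\cdot,\boldsymbol y)$ near $\theta$. In that case $\theta$ is a local minimizer of $\hat R$ whenever it is one of $R(\cdot,\boldsymbol y)$.

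\subsection{Self-Training: One Class vs.\ All Classes}\label{sec:alg}

Algorithm \ref{alg} is the alternating form of robust self-training. Each execution of line 6 is a \emph{round}, and the rule for choosing $I$ is the \emph{schedule}. The \emph{batch} schedule takes all unstable samples. In a \emph{one-class} schedule, the samples in $I$ must share the same current label. Relabeling a single sample is one example, and relabeling all unstable samples of one class is another.

\begin{algorithm}[h]
\caption{Robust self-training}\label{alg}
\begin{algorithmic}[1]
\State Let $\boldsymbol y$ be the labels of the supervised estimate (binary ties go to $+1$).
\Loop
\State Refit $\theta$ by minimizing $R(\cdot,\boldsymbol y)$.
\State If no sample is unstable, output $(\theta,\boldsymbol y)$.
\State Choose a nonempty set $I$ of unstable samples.
\State Give each sample in $I$ a different label with no larger adversarial loss.
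\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence rate]\label{thm:rate}
Let $\ell$ be the softmax cross-entropy of scores $f_y(X;w)+b_y$, where $f$ is arbitrary and $b\in\mathbb R^{\mathcal Y}$ is unconstrained. Assume that the supremum in $\phi_\gamma$ is attained, that $\nabla_b\phi_\gamma$ equals $\nabla_b\ell$ at a maximizer, and that each $\partial\phi_\gamma/\partial b_y$ is $L$-Lipschitz in $b_y$. Let the refit be any descent procedure that begins and ends with an exact minimization over $b$. Then every one-class schedule stops within $8LR_1n^2$ rounds, where $R_1$ is the value of $R$ after the first refit.
\end{thm}

Without an adversary, the assumptions hold with $L=1/4$ for every architecture with output biases. They also hold under the conditions of \cite[Theorem 2]{najafi}. There $c$ is $1$-strongly convex, the gradients of $\ell$ have Lipschitz constants $L_{\theta\theta},L_{\theta z},L_{z\theta},L_{zz}$, and $\gamma>L_{zz}$. By \cite[Lemma 1]{sinha}, one may then take $L=L_{\theta\theta}+L_{\theta z}L_{z\theta}/(\gamma-L_{zz})$.

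The reason for the bound is simple. Removing samples from one class changes the derivative of $R$ in that class's bias by $\Omega(1/n)$, however close the samples are to the decision boundary. Smoothness turns this into a decrease of $\Omega(1/n^2)$.

\subsection{The Computational Threshold}\label{sec:thr}

From now on $\mathcal Y=\{\pm1\}$, refits are exact, and
\begin{equation}\label{eq:model}
\ell(X,y;\theta)=\log\big(1+e^{-y(\ip wX+b)}\big),\qquad c(X',X)=\|X'-X\|^2,
\end{equation}
with $\theta=(w,b)$ in $\Theta=\{\|w\|\le B,\ b\in\mathbb R\}$. We call $\ip wX+b$ the \emph{score} of $X$. The largest curvature of $\ell$ in $X$ is $B^2/4$. Hence the adversary's problem is concave for all $\theta\in\Theta$ exactly when $\gamma\ge B^2/8$.

\begin{thm}[Sharp threshold]\label{thm:main}
Fix positive rationals $B$ and $\gamma$, allowing $\gamma=\infty$, and consider model \eqref{eq:model}.
\begin{enumerate}
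\item[(a)] If $\gamma\ge B^2/8$, every one-class schedule reaches a local minimizer of $\hat R$, on every dataset, within
\[
\min\Big\{\frac{n^2}{1-B^2/(8\gamma)},\ 9n^4\Big\}
\]
rounds. Given a rational dataset and a rational $\theta_0\in\Theta$, one can compute in polynomial time the labels of a local minimizer $\theta$ with $\hat R(\theta)\le\hat R(\theta_0)$.
\item[(b)] If $\gamma<B^2/8$, computing the labels of any local minimizer of $\hat R$ is PLS-hard. This holds with all features in $\{0,\pm r,\pm2r\}$, for a rational constant $r=r(B,\gamma)$.
\item[(c)] If $\gamma<B^2/8$, then for every fixed rational supervision ratio $\eta\in(0,1)$, it is PLS-hard to compute the labels of a local minimizer at which $\hat R$ is no larger than at the supervised estimate. The features can be taken to be integer multiples of $r$ of size $O(\log n)$.
\end{enumerate}
\end{thm}

The instances in (b) have few missing labels. When labels are scarce, putting all unlabeled samples in one class can give a trivial local minimizer. Part (c) therefore asks for the guarantee that any descent method started at the supervised estimate would provide. The norm constraint is inactive in the hard instances, so without it every finite $\gamma$ is hard.

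The source of the threshold is visible in the following description of the adversarial loss.

\begin{lemma}\label{lem:phi}
Let $m=y(\ip wX+b)$ and $q=\|w\|^2/(4\gamma)$. Then
\begin{equation}\label{eq:Phi}
\phi_\gamma(X,y;\theta)=\Phi(m,q)\triangleq\max_{a\in[0,1]}\ H(a)-am+qa^2 .
\end{equation}
Let $A(m,q)$ be the set of maximizers, and write $u=2a-1$.
\begin{enumerate}
\item[(i)] Every maximizer satisfies $a=\sig(2qa-m)$, or equivalently $m=q(1+u)-2\artanh u$. The function $\Phi$ is strictly decreasing and strictly convex in $m$. The loss $\phi_\gamma$ is convex in $\theta$, strictly so if $\gamma<\infty$. Its subgradients are the vectors $(-\alpha yX+\beta w/(2\gamma),\,-\alpha y)$, where $\alpha,\beta$ are the first and second moments of a distribution on $A(m,q)$.
\item[(ii)] If $q\le2$, the maximizer is unique. The maximizers at $(m,q)$ and $(m',q)$ satisfy $|m-m'|\ge(2-q)|u-u'|+|u-u'|^3/6$.
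\item[(iii)] If $q>2$, let $u_q$ be the positive root of $2\artanh u=qu$, and put $a_\pm=(1\pm u_q)/2$ and $\kappa=a_+a_-$. Then $A(q,q)=\{a_-,a_+\}$, both points satisfy $a^2=a-\kappa$, and $a_-<2\kappa<a_+$. For $m\ne q$ the maximizer is unique and has $|u|>u_q$.
\item[(iv)] For any $q\ge0$ and $|m|,|m'|\le\zeta\le1/10$, the maximizers $a,a'$ at $(m,q)$ and $(m',q)$ are unique, and $|a'/a-1|\le9\zeta$.
\end{enumerate}
\end{lemma}

The equation $2\artanh u=qu$ is the Curie--Weiss mean-field equation. Values $q>2$ are available exactly when $\gamma<B^2/8$. The adversary then has two best responses at margin $m=q$, and the loss has a kink. Labeled samples placed on the kink impose exact linear constraints on the refitted parameters.

We use one such constraint to hold the intercept at zero, which removes the progress behind Theorem \ref{thm:rate}. We use others to make each of a chain of weights exactly half of the previous one. This lets features of constant size encode numbers of exponential precision.

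\subsection{Unconditional Lower Bounds}\label{sec:low}

For Algorithm \ref{alg} itself, no complexity assumption is needed.

\begin{thm}[Exponentially many rounds]\label{thm:exp}
Consider model \eqref{eq:model}, and let $k\ge1$.
\begin{enumerate}
\item[(a)] If $\gamma<B^2/8$, there is a dataset of size and dimension polynomial in $k$, with $7k+2$ unlabeled samples and features in $\{0,\pm r,\pm2r\}$, on which every schedule takes at least $3^k$ rounds.
\item[(b)] For every $\gamma\in(0,\infty]$, there is a dataset with two labeled and $14k+2$ unlabeled samples on which the batch schedule takes at least $3^k$ rounds.
\end{enumerate}
\end{thm}

By (a), the exponential bound mentioned in \cite{najafi} is attained below the threshold, up to the base of the exponent. By (b), the restriction on the schedule in Theorems \ref{thm:rate} and \ref{thm:main}(a) cannot be dropped.

\section{Conclusions}\label{sec:con}

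Robust self-training with hard labels converges in quadratically many rounds when the adversarial loss is smooth, the output biases are free, and classes are revised one at a time. For logistic regression, polynomial convergence persists up to and including the concavity threshold. Immediately beyond it, finding a local minimizer is PLS-hard, although the adversarial loss remains easy to evaluate and each refit remains convex.

Our lower bounds are worst-case statements about exact convergence of the labels. The relabeled samples have exponentially small scores. This is unavoidable in most rounds of a long run, because a relabeling that lowers one loss by $\zeta$ lowers $R$ by $\zeta/n$. We have not determined whether the exponent $2$ in the upper bound is optimal, or whether soft labels exhibit a similar threshold.

\appendix
\numberwithin{equation}{section}
\numberwithin{thm}{section}
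\numberwithin{lemma}{section}
\numberwithin{definition}{section}

\section{Gram Networks: Definition and Implications}\label{app:gram}

All our lower bounds come from making self-training simulate the following system.

\begin{definition}
A \emph{Gram network} with $N$ units consists of a symmetric positive semidefinite $N\times N$ matrix $K$ of even integers and a vector $h$ of $N$ odd integers. The \emph{field} of a state $s\in\{\pm1\}^N$ is $F(s)=Ks+h$, so $|F_i(s)|\ge1$. Unit $i$ is \emph{unstable} if $s_iF_i(s)<0$. A state with no unstable unit is \emph{stable}.
\end{definition}

The next three lemmas are proved in Appendix \ref{app:lem}.

\begin{lemma}\label{lem:pls}
Finding a stable state of a Gram network is PLS-hard.
\end{lemma}

\begin{lemma}\label{lem:counter}
For each $k\ge1$ there is a Gram network with $7k+1$ units and $O(k)$-bit entries with the following property. Starting at $s=\sgn h$ and repeatedly flipping an unstable unit, one finds exactly one unstable unit at each of the first $3^k$ steps.
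\end{lemma}

\begin{lemma}\label{lem:embed}
Given a Gram network, one can compute in polynomial time vectors $x_0,\dots,x_N\in\mathbb R^{N+1}$ with dyadic entries and a rational $\varepsilon_0\in(0,1/4]$ with the following property. If $s$ is a state, $\|\xi-(1,s)\|_\infty\le\varepsilon_0$ and $v=\sum_{j=0}^N\xi_jx_j$, then $\ip{x_0}v>0$ and $\sgn\ip{x_i}v=\sgn F_i(s)$ for $i\ge1$. Also, $\ip{x_i}{x_0}=h_i$ for $i\ge1$.
\end{lemma}

For the rest of this appendix let $\gamma<B^2/8$. Fix a rational $r>0$ with
\[
\frac1{2\gamma}<r^2<\frac{B^2}{16\gamma^2}.
\]
Constants, including those in $O(\cdot)$, depend only on $B,\gamma,r$.

\begin{thm}[Simulation]\label{thm:sim}
Given a Gram network, one can construct in polynomial time a dataset with features in $\{0,\pm r,\pm2r\}$ and unlabeled samples $X_0,\dots,X_N$ such that:
\begin{enumerate}
\item[(i)] The supervised estimate gives every unlabeled sample score zero.
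\item[(ii)] For every labeling $\boldsymbol y$, put $s_i=y_0y_i$. The unique minimizer of $R(\cdot,\boldsymbol y)$ gives $X_0$ a score of sign $y_0$, and gives $X_i$ a score of sign $y_0\sgn F_i(s)$ for $1\le i\le N$.
\end{enumerate}
\end{thm}

\paragraph{Construction.} Take $x_i$ and $\varepsilon_0$ from Lemma \ref{lem:embed}. Choose a power of two $\delta$, of polynomial bit length, with $\delta\|x_i\|<1$ and $Br\delta\|x_i\|\le\varepsilon_0/9$ for all $i$. For a polynomially bounded $T$, write the coordinates in binary as
\[
\delta x_{ij}=\sum_{t=1}^Td_{ijt}2^{-t},\qquad d_{ijt}\in\{0,\pm1\}.
\]
The feature space has orthonormal coordinates $e$ and $e_{jt}$, for $0\le j\le N$ and $0\le t\le T$. Define
\[
X_i=r\sum_{j=0}^N\sum_{t=1}^Td_{ijt}e_{jt},\qquad
Z=\{r(2e_{jt}-e_{j,t-1}):0\le j\le N,\ 1\le t\le T\}.
\]
For each $z\in Z$ and $\sigma,y\in\{\pm1\}$, include $M$ copies of the sample $y(re+\sigma z)$ with label $y$. The number $M$ is chosen below. This sample has margin $r\ip we+\sigma\ip wz+yb$. By the triangle inequality,
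\begin{equation}\label{eq:cond}
\Big\|\sum_{z\in Z}\xi_zz\Big\|\ge r(2\|\xi\|-\|\xi\|)=r\|\xi\|\qquad(\xi\in\mathbb R^Z).
\end{equation}
Put $w_0=4\gamma re$, $\theta_0=(w_0,0)$ and $q_0=4\gamma r^2$. Then $\|w_0\|<B$, and at $\theta_0$ every labeled sample has $m=q=q_0>2$. Let $\mathcal S=\{(w,0):w\perp Z\}$, a subspace containing $\theta_0$.

\begin{lemma}[Exact constraints]\label{lem:pin}
There are positive constants $c_0\le\min\{1,2\gamma r\}$, $c_1$ and $c_2$ with the following properties. First, for all $\theta$,
\begin{equation}\label{eq:growth}
\Rl(\theta)\ge\Rl(\theta_0)+c_2\big(\|w-w_0\|^2+|b|\big).
\end{equation}
Second, the closed ball $\mathcal N$ of radius $c_0$ about $\theta_0$ lies in the interior of $\Theta$. Third, if $U$ is a finite convex function that is $\varepsilon$-Lipschitz on $\mathcal N$, with $\varepsilon\le c_1/|Z|$, then $\Rl+U$ has a global minimizer in $\mathcal N\cap\mathcal S$.
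\end{lemma}

\begin{proof}
Take $a_\pm,\kappa$ at $q_0$. Averaging the objective in \eqref{eq:Phi} over $a_\pm$ gives, for each $\alpha\in[a_-,a_+]$,
\[
\Phi(m,q)\ge H(a_+)-\alpha m+(\alpha-\kappa)q,
\]
with equality at $m=q=q_0$. Choose $c'>0$ with $2\kappa\pm c'\in[a_-,a_+]$. Use $\alpha=2\kappa-c'y\sgn b$ for the samples of label $y$, and average:
\[
\Rl(\theta)\ge H(a_+)-2\kappa r\ip we+\frac{\kappa\|w\|^2}{4\gamma}+c'|b|
=\Rl(\theta_0)+\frac\kappa{4\gamma}\|w-w_0\|^2+c'|b| .
\]
This proves \eqref{eq:growth}.

Choose $c_0$ so that $\|w\|<B$ and $q\ge(2+q_0)/2$ on $\mathcal N$. Let $\theta=(w,0)$ minimize $\Rl+U$ over $\mathcal N\cap\mathcal S$. By \eqref{eq:growth}, $\|\theta-\theta_0\|\le\varepsilon/c_2$, so $\theta$ is interior to $\mathcal N$ if $c_1$ is small. From here on, $q,a_\pm,\kappa$ are evaluated at $\theta$. Since $q$ lies in a fixed compact subset of $(2,\infty)$, both $u_q$ and the distances from $2\kappa$ to $a_\pm$ are bounded below by positive constants.

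On $\mathcal S$ all labeled samples have the same margin $m=r\ip we$. Optimality on $\mathcal S$ therefore gives a subgradient $g\in\partial U(\theta)$, with $\|g\|\le\varepsilon$, and moments $\alpha,\beta$ of a distribution on $A(m,q)$, such that
\begin{equation}\label{eq:restricted}
\big(-\alpha re+\beta w/(2\gamma),\ 0\big)+g\ \perp\ \mathcal S .
\end{equation}
We have $\ip we/(2\gamma)=2r+O(\varepsilon)$, so the $e$-coordinate yields $\alpha-2\beta=O(\varepsilon)$. If $m\ne q$, Lemma \ref{lem:phi}(i),(iii) give
\[
|\alpha-2\beta|=a|1-2a|\ge\sig(-rB)\,u_q,
\]
which is impossible for small $c_1$. Hence $m=q$. It follows that $\beta=\alpha-\kappa$ and $\alpha=2\kappa+O(\varepsilon)$.

The first vector in \eqref{eq:restricted} belongs to $\mathcal S$. So the sum in \eqref{eq:restricted} is the projection of $g$ onto $\mathcal S^\perp$. Write it as $(|Z|^{-1}\sum_z\xi_zz,\ \xi_0)$. By \eqref{eq:cond}, $|\xi_z|\le|Z|\varepsilon/r$ and $|\xi_0|\le\varepsilon$. For small $c_1$, all the numbers
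\[
\alpha_{z,\sigma,y}=\alpha+\sigma\xi_z+y\xi_0
\]
therefore lie in $[a_-,a_+]$. For each labeled sample, choose the subgradient with moments $\alpha_{z,\sigma,y}$ and $\alpha_{z,\sigma,y}-\kappa$. The average of these subgradients is
\[
\Big(-\alpha re+\frac{\beta w}{2\gamma}-\frac1{|Z|}\sum_z\xi_zz,\ -\xi_0\Big)=-g .
\]
Thus $0\in\partial(\Rl+U)(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
By \eqref{eq:growth}, $\theta_0$ is the supervised estimate. Since $X_i\perp e$, part (i) follows.

For a labeling $\boldsymbol y$, write $R(\cdot,\boldsymbol y)=\eta(\Rl+U)$, where $U=\nl^{-1}\sum_{i=0}^N\phi_\gamma(X_i,y_i;\cdot)$. On $\Theta$ the subgradients of $U$ have norm at most
\[
\frac{N+1}{4|Z|M}\Big(\max_i\|X_i\|+\frac B{2\gamma}+1\Big).
\]
A polynomially bounded $M$ makes this at most $c_1/(2|Z|)$. By Lemma \ref{lem:pin} and strict convexity, the unique minimizer $(w,b)$ is interior to $\Theta$ and has $b=0$ and $w\perp Z$.

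The orthogonal complement of $Z\cup\{e\}$ is spanned by the vectors $v_j=\sum_{t=0}^T2^{-t}e_{jt}$. These are orthogonal and have a common norm $\omega\ge1$. Let $\Pi$ be the projection onto their span. Since $\ip{X_i}{v_j}=r\delta x_{ij}$,
\begin{equation}\label{eq:proj}
\ip{\Pi X_i}{\Pi X_j}=(r\delta/\omega)^2\ip{x_i}{x_j}.
\end{equation}
The score of $X_i$ is $\ip{\Pi w}{\Pi X_i}$, which has absolute value at most $Br\delta\|x_i\|\le\varepsilon_0/9$. By Lemma \ref{lem:phi}(iv), the corresponding maximizers satisfy $|a_i/a_0-1|\le\varepsilon_0$.

Apply $\Pi$ to the stationarity condition in $w$. Every labeled feature vector is in the kernel of $\Pi$, so
\[
C\,\Pi w=\sum_{j=0}^Na_jy_j\,\Pi X_j,
\]
where $C>0$ is the sum of all the second moments divided by $2\gamma$. By \eqref{eq:proj}, the score of $X_i$ is a positive multiple of $y_0\ip{x_i}{\sum_j\xi_jx_j}$, with $\xi_j=y_0y_ja_j/a_0$. Lemma \ref{lem:embed} gives (ii).
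\end{proof}

\section{Proofs of the Main Theorems}\label{app:thm}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Minimizers over $b$ exist because every class has a labeled sample and $\phi_\gamma\ge\ell\ge0$. Before a round, $\nabla_bR=0$. Let $y$ be the common label of the samples in $I$, and suppose that one of them, $X$, receives the label $y'$. Let $X^y$ and $X^{y'}$ be the adversary's maximizers for the two labels, and let $p_y$ be the softmax probability of $y$. Then
\[
\ell(X^y,y;\theta)\ge\phi_\gamma(X,y;\theta)\ge\max\{\ell(X,y;\theta),\ell(X,y';\theta)\}\ge\log2,
\]
where the second inequality uses $\phi_\gamma(X,y;\theta)\ge\phi_\gamma(X,y';\theta)$. Hence $p_y(X^y)\le1/2$. Relabeling changes the derivative of this sample's loss in $b_y$ by $p_y(X^{y'})+1-p_y(X^y)\ge1/2$.

All these changes have the same sign. After the round, $R$ has not increased and $\partial R/\partial b_y\ge1/(2n)$. Minimizing over $b$ then lowers $R$ by at least $(2n)^{-2}/(2L)$. Since $R\ge0$, there are at most $8LR_1n^2$ rounds.
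\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Put $V(\boldsymbol y)=\min_\Theta R(\cdot,\boldsymbol y)$. Taking $\theta=0$ shows that $0\le V\le\log2$. The minimum is attained with $|b|\le B\max_i\|X_i\|+n$, since otherwise some labeled sample has loss at least $n$.

Let $\theta$ minimize $R(\cdot,\boldsymbol y)$. We have $q\le\bar q\triangleq B^2/(4\gamma)\le2$, so the maximizer $a(m)$ is unique and $\partial_bR=0$. Relabeling a sample with label $y$ and margin $m$ changes $\partial_bR$ by $y(a(m)+a(-m))/n$. By Lemma \ref{lem:phi}(i),
\[
a(m)+a(-m)\ge\sig(-m)+\sig(m)=1 .
\]
After a one-class round, therefore, $R$ has not increased and $|\partial_bR|\ge1/n$.

Put $\Delta=(2-\bar q)/n+1/(6n^3)$. By Lemma \ref{lem:phi}(ii), moving $b$ by at most $\Delta$ changes every $a$, and hence $\partial_bR$, by at most $1/(2n)$. Moving $b$ downhill by $\Delta$ shows that the round lowers $V$ by at least $\Delta/(2n)$. There are thus at most $2n\log2/\Delta$ rounds, which gives both bounds.

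For the algorithm, let $g=1/(12n^4)\le\Delta/(2n)$. The function $R(\cdot,\boldsymbol y)$ is convex, and can be evaluated to any precision through the one-dimensional concave problem \eqref{eq:Phi}. The ellipsoid method \cite{gls} therefore computes $V(\boldsymbol y)$ within $g/8$ in polynomial time. Start from the labels of $\theta_0$, and flip one missing label whenever the computed value falls by at least $g/2$. Each flip lowers $V$ by at least $g/4$, so there are $O(n^4)$ flips. At the end, no flip lowers $V$ by $g$. By the previous paragraph, a minimizer $\theta$ of $R(\cdot,\boldsymbol y)$ then has no unstable sample. It is a local minimizer of $\hat R$ with labels $\boldsymbol y$, and $\hat R(\theta)\le\hat R(\theta_0)$.

(b) Use the dataset of Theorem \ref{thm:sim}. Let $\theta$ be a local minimizer of $\hat R$ with labels $\boldsymbol y$. For $\theta'$ near $\theta$,
\[
R(\theta',\boldsymbol y)\ge\hat R(\theta')\ge\hat R(\theta)=R(\theta,\boldsymbol y).
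\]
By convexity, $\theta$ minimizes $R(\cdot,\boldsymbol y)$. Since $\Phi$ is strictly decreasing in $m$, every unlabeled sample has nonnegative margin under $\boldsymbol y$. Theorem \ref{thm:sim}(ii) shows that $(y_0y_i)_{i=1}^N$ is a stable state. The claim follows from Lemma \ref{lem:pls}.

(c) In the same construction, enlarge $M$ so that $\nl(1-\eta)/\eta$ is an integer of size at least $N+1$, and so that $(N+1)\Phi(0,q_0)/\nl<c_2c_0^2/2$. Add unlabeled copies of $\Lambda e$ until the supervision ratio is $\eta$. There are at most $\nl/\eta$ copies.

On $\mathcal N$ these samples have score $m\ge2\gamma r\Lambda-1$. With label $+1$, their loss is at most $e^{q-m}$, since $a^2\le a$ in \eqref{eq:Phi}. Their maximizers satisfy $a\le e^{2q-m}$, so their subgradients have norm at most $e^{2q-m}(\Lambda+B/(2\gamma)+1)$. We can thus choose $\Lambda=O(\log(|Z|/\eta))$, an integer multiple of $r$, such that three things hold on $\mathcal N$. The added samples have positive score. With label $+1$ they add less than $c_2c_0^2/2$ to $U$. With that label they add at most $c_1/(2|Z|)$ to its Lipschitz constant.

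Let $\theta$ be a local minimizer with $\hat R(\theta)\le\hat R(\theta_0)$. All losses are nonnegative, so $\Rl(\theta)<\Rl(\theta_0)+c_2c_0^2$. By \eqref{eq:growth}, $\theta\in\mathcal N$, and its labels give $+1$ to every added sample. Lemma \ref{lem:pin} applies to this labeling. Since $\Pi e=0$, the rest of the proof of Theorem \ref{thm:sim} is unchanged, and we conclude as in (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
(a) Take the network of Lemma \ref{lem:counter}. Multiply $K_{ij}$ by $\sgn(h_ih_j)$ and $h_i$ by $\sgn h_i$, so that its initial state becomes all $+1$. Apply Theorem \ref{thm:sim}. By part (i) and the tie rule, Algorithm \ref{alg} starts in this state. By part (ii), $X_0$ is never unstable, and $X_i$ is unstable exactly when unit $i$ is. Every schedule therefore has exactly one choice in each of the first $3^k$ rounds.

(b) Apply Lemma \ref{lem:embed} to the network of Lemma \ref{lem:counter}, and choose $\delta>0$ with $B\delta\|x_i\|\le\varepsilon_0/9$ for all $i$. Use the labeled samples $(\delta x_0,+1)$ and $(-\delta x_0,-1)$, and the unlabeled samples $\pm\delta x_i$ for $1\le i\le N$.

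Suppose that $\pm\delta x_i$ has label $\pm s_i$, and put $s_0=1$. Then $R$ is even and strictly convex in $b$, so every minimizer has $b=0$. Optimality on the ball $\|w\|\le B$ gives $\sum_{j=0}^Na_js_jx_j=Cw$ for some $C\ge0$. By Lemmas \ref{lem:phi}(iv) and \ref{lem:embed}, the left side is nonzero, so $C>0$, and $\sgn\ip w{x_i}=\sgn F_i(s)$. The batch schedule thus flips both samples belonging to the unstable unit, and preserves the form of the labeling.

With the labeled samples alone, the same argument gives $b=0$ and makes $w$ a positive multiple of $x_0$. The initial state is therefore $\sgn h$, and Lemma \ref{lem:counter} applies.
\end{proof}

\section{Auxiliary Lemmas and Proofs}\label{app:lem}

Symbols introduced within each proof are local to it.

\begin{proof}[Proof of Lemma \ref{lem:phi}]
We have $\log(1+e^{-m})=\max_a\{H(a)-am\}$ and $\sup_v\{-ay\ip wv-\gamma\|v\|^2\}=qa^2$. Exchanging the two suprema gives \eqref{eq:Phi}.

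(i) The derivative of $H$ is infinite at the endpoints, so maximizers are interior and satisfy the stated first-order equation. Since $a>0$, $\Phi$ is strictly decreasing in $m$. For fixed $q$, a given $a$ is a maximizer for at most one $m$, so $\Phi$ is strictly convex in $m$. For fixed $a$, the objective is convex in $\theta$. If $a>0$ and $\gamma<\infty$, it is strictly convex along every segment on which $w$ varies. Segments with $w$ fixed are covered by strict convexity in $m$. Finally, the subdifferential of the maximum is the convex hull of the gradients at the maximizers (Danskin's theorem).

(ii) Along the first-order equation, $-dm/du=2/(1-u^2)-q\ge2-q+2u^2$. Integrate, and use $|u^3-u'^3|\ge|u-u'|^3/4$.

(iii) Up to a constant, the objective equals $H(\frac{1+u}2)+qu^2/4+(q-m)u/2$, whose first two terms are even in $u$. For $m=q$ its critical points are $0$ and $\pm u_q$, and $0$ is a strict local minimum. For $m<q$ a maximizer has $u\ge0$ and solves $2\artanh u-qu=q-m>0$. The left side is convex on $[0,1)$ and vanishes at $0$ and $u_q$. So the solution is unique and exceeds $u_q$. The case $m>q$ is symmetric. The remaining claims follow from $a_-+a_+=1$ and $a_-<1/2<a_+$.

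(iv) We have $a,a'\ge\sig(-0.1)>0.47$. Both $2qa-m$ and $2qa'-m'$ are therefore at least $0.94q-0.1$. On that half-line $\sig'\le D\triangleq\min\{1/4,e^{0.1-0.94q}\}$, and $2qD\le2e^{-0.9}/0.94<0.87$. Hence $|a-a'|\le0.87|a-a'|+|m-m'|/4$, so $|a-a'|\le2|m-m'|$. This gives uniqueness and $|a'/a-1|\le4\zeta/0.47\le9\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pls}]
We reduce from local Max-Cut on $\nu$ vertices. Let $\val(c)<2^J$ be the weight of the cut $c\in\{0,1\}^\nu$. Let $\mathrm{next}(c)$ be the result of the first improving move, or $c$ itself if there is none.

\medskip\noindent\emph{Step 1: one level for each digit.}
For $0\le j\le J$ put $v_j(c)=\lfloor\val(c)/2^{J-j}\rfloor$. For $j\ge1$ put
\[
\scr_j(c,c')=\max\big\{0,\min\{3,\ 1+v_j(c)-2v_{j-1}(c')\}\big\},
\]
which is nondecreasing in $\val(c)$. Given cuts $c_1,\dots,c_J$, set $c_0=0$ and $c_{J+1}=\mathrm{next}(c_J)$. Let $\pi_j$ be the heavier of $c_{j-1}$ and $c_{j+1}$, taking the first in case of a tie. We claim that $c_J$ is locally optimal if
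\begin{equation}\label{eq:chain}
\scr_j(c_j,c_{j-1})\ge\scr_j(\pi_j,c_{j-1})\qquad(1\le j\le J).
\end{equation}
We prove $v_j(c_{j+1})\le v_j(c_j)$ by induction. The case $j=0$ is trivial. The case $j-1$ gives $\scr_j(c_j,c_{j-1})\le2$, while \eqref{eq:chain} gives $\scr_j(c_j,c_{j-1})\ge\scr_j(c_{j-1},c_{j-1})\ge1$. This value is thus strictly between the truncation limits. So $v_j(c_{j+1})>v_j(c_j)$ would contradict \eqref{eq:chain}. The case $j=J$ is the claim.

\medskip\noindent\emph{Step 2: formulas.}
Iterated addition, comparison and selection have uniform circuits of logarithmic depth \cite{vollmer}. We can therefore construct, in polynomial time, Boolean formulas for the bits of $\pi_j$ and for the three indicators $\mathbf 1\{\scr_j\ge t\}$, $t=1,2,3$. The formulas for $\pi_j$ read $(c_{j-1},c_{j+1})$, or $(c_{J-1},c_J)$ if $j=J$. Take each formula to be a nonempty tree of NOR gates with at most $S_0$ leaves, each leaf being a variable or a constant.

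Extend the formulas to $[0,1]$ by $\NOR(a,a')=(1-a-a')_+$. Each is then $S_0$-Lipschitz for $\|\cdot\|_\infty$. The sum of the three indicators extends $\scr_j$ to a $3S_0$-Lipschitz function with values in $[0,3]$. Put $M=1200S_0$ and
\[
V_j(C,C')=\scr_j(C,C')-M\sum_{i=1}^\nu\min\{C_i,1-C_i\}.
\]
This function is $\Lambda$-Lipschitz, where $\Lambda=3S_0+\nu M$. Since $\min\{a,1-a\}=1-a-\NOR(a,a)$, it is affine in $C$ and in the outputs of $3+\nu$ formulas. These outputs have coefficients $1$ or $M$.

\medskip\noindent\emph{Step 3: a quadratic function.}
Level $j$ has real variables $C_j,P_j\in[0,1]^\nu$, a current cut and a proposal. It also has binary variables $z_j\in\{0,1\}^\nu$ and $\sigma_j\in\{0,1\}$. Set $C_0=0$. Each level has four families of gates:
\begin{itemize}
\item[(A)] the formulas in $V_j(C_j,C_{j-1})$;
\item[(B)] the formulas in $V_j(P_j,C_{j-1})$;
\item[(C)] the formulas for $\pi_j$, reading the vectors $C$ in place of the cuts $c$;
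\item[(D)] $\nu$ separate gates, the $i$th having input $t=C_{ji}-P_{ji}$.
\end{itemize}
Each gate has its own real variables $p,p'\in[0,1]$, and $p$ is its output. A NOR gate has input $t=1-a-a'$, where $a,a'$ are leaves or outputs of its children. In every case $|t|\le1$. The \emph{energy} of a gate is
\[
E_g=\tfrac12(p^2+p'^2+t^2)-t(p-p').
\]
Its derivatives in $p$, $p'$ and $t$ are $p-t$, $p'+t$ and $t-p+p'$.

Let $S$ bound the number of gates in a level, and put
\[
\alpha=\frac1{20\nu},\quad G=200\Lambda SM,\quad\rho=\frac\alpha{32SG},\quad
\beta=\frac{\alpha\rho}{128S},\quad\tau=\frac\beta{500\Lambda S^2}.
\]
These numbers and their reciprocals are polynomially bounded. At level $j$, let $V^C$ and $V^P$ be the affine expressions for $V_j$ that use the root outputs of (A) and (B). Let $o_i$ be the root outputs of (C), and let $p_i,p_i'$ be the variables of (D). Define
\begin{align*}
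E_j={}&G\sum_gE_g-(1-\sigma_j)V^C-\sigma_j\Big(V^P-\frac12-\alpha\sum_i(p_i+p_i')\Big)\\
&+\beta\sum_i\Big(\frac{P_{ji}^2}2-P_{ji}z_{ji}+\frac{z_{ji}}2-4z_{ji}\big(o_i-\tfrac12\big)\Big),
\end{align*}
and $E=\sum_j\rho^jE_j$. This is a quadratic polynomial in which no two binary variables are multiplied. An \emph{equilibrium} is an assignment at which every variable $u$ of every level $j$, real or binary, satisfies
\begin{equation}\label{eq:equil}
u>0\ \Rightarrow\ \partial_uE\le\tau\rho^j,\qquad u<1\ \Rightarrow\ \partial_uE\ge-\tau\rho^j .
\end{equation}

\medskip\noindent\emph{Step 4: every equilibrium yields \eqref{eq:chain}.}
We use the following consequence of \eqref{eq:equil}. If $\rho^{-j}\partial_uE=G'(u-t')$ with $G'>0$, then $u$ is within $\tau/G'$ of the projection of $t'$ onto $[0,1]$.

Call $f_g=G(t-p+p')$ the \emph{force} of a gate. The \emph{load} $\mu$ of a formula is the coefficient of its root output in $E_j$, outside the gate energies. Thus $|\mu|\le M$. For a gate of this formula, put $\epsilon=\mu$ at the root and $\epsilon=-f_{\mathrm{parent}}$ elsewhere. The derivative of $E_j$ in its output is $G(p-t)+\epsilon$. Hence
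\[
G|p-t_+|\le|\epsilon|+\tau,\qquad G|p'-(-t)_+|\le\tau,\qquad|f_g|\le|\epsilon|+2\tau .
\]
Induction from the root gives, for every gate of the formula,
\begin{equation}\label{eq:force}
|f_g|\le|\mu|+2S\tau,\qquad G|p-t_+|\le|\mu|+2S\tau .
\end{equation}
The local errors add along a tree, so each root output is within $2SM/G=1/(100\Lambda)$ of the value of its formula. In particular $V^C$, $V^P$ and the $o_i$ are correct to within $0.01$. Also, a gate contributes at most $2|f_g|$ in absolute value to the derivative of $E_j$ in any variable that it reads.

\emph{We first show that $\sigma_j=0$.} Suppose that $\sigma_j=1$, and consider $\rho^{-j}\partial E/\partial C_{ji}$. It is the force of the $i$th gate of (D), plus three other contributions.
\begin{itemize}
\item Family (A) of level $j$ has no load, and contributes at most $4S^2\tau$.
\item Family (C) of level $j-1$, and of level $J$ if $j=J$, has loads at most $4\beta$. These contribute at most $4S(4\beta+2S\tau)/\rho$.
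\item Level $j+1$ contributes at most $4\rho SG$, because always $|f_g|\le2G$.
\end{itemize}
Together these are less than $\alpha/3$ in absolute value.

Let $t=C_{ji}-P_{ji}$. The variables $p_i,p_i'$ are within $\tau/G$ of $(t-\alpha/G)_+$ and $(-t-\alpha/G)_+$. If $t>\alpha/G$, the force of this gate is at least $\alpha-2\tau$ while $C_{ji}>0$, contradicting \eqref{eq:equil}. The case $t<-\alpha/G$ is symmetric. So $\|C_j-P_j\|_\infty\le\alpha/G$, and $|V^C-V^P|\le0.03$. But then
\begin{equation}\label{eq:sigma}
\partial_{\sigma_j}E_j=V^C-V^P+\frac12+\alpha\sum_i(p_i+p_i')
\end{equation}
exceeds $\tau$, contradicting $\sigma_j=1$.

\emph{We now extract the cuts.} Since $\sigma_j=0$, families (B) and (D) have no load. Their total contribution to the derivative in $P_{ji}$ is at most $4S^2\tau$, and the only other term is $\beta(P_{ji}-z_{ji})$. Hence $\|P_j-z_j\|_\infty\le5S^2\tau/\beta=1/(100\Lambda)$. The quantity \eqref{eq:sigma} is at least $-\tau$, and its last term is at most $0.1$. Since $z_j$ is Boolean, we obtain
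\begin{equation}\label{eq:compare}
V_j(C_j,C_{j-1})\ge\scr_j(z_j,C_{j-1})-0.7 .
\end{equation}
The right side is at least $-0.7$. So for every $j$, the vector $C_j$ is within $4/M$ in $\|\cdot\|_\infty$ of a cut $c_j$.

It follows that $o_i$ is within $0.02$ of the $i$th bit of $\pi_j$. We have
\[
\partial_{z_{ji}}E_j=\beta\big(\tfrac12-P_{ji}-4(o_i-\tfrac12)\big),
\]
which is below $-\beta$ if that bit is $1$ and above $\beta$ if it is $0$. Hence $z_j=\pi_j$. Replacing the vectors $C$ by the cuts $c$ changes $\scr_j$ by at most $12S_0/M=0.01$. So \eqref{eq:compare} gives $\scr_j(c_j,c_{j-1})\ge\scr_j(\pi_j,c_{j-1})-0.72$. Both values of $\scr_j$ are integers, which proves \eqref{eq:chain}.

\medskip\noindent\emph{Step 5: a positive semidefinite network.}
Let $E$ have $N'$ variables $u_a$ and Hessian $Q$. Put $W_a=\rho^j$ for a variable of level $j$. Since $E_j$ involves only levels $j-1,j,j+1$, there is a polynomially bounded integer $A$ with $|Q_{ab}|\le A\min\{W_a,W_b\}$.

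Let $\Gamma=2A^2N'^2/\tau$. Define a diagonal matrix $D$ by $D_a=\tau W_a$ for binary variables and $D_a=\Gamma W_a$ for real variables. For binary $a$, real $b$ and any vector $x$,
\[
2|Q_{ab}x_ax_b|\le\frac\tau{N'}W_ax_a^2+\frac{A^2N'}\tau W_bx_b^2 .
\]
For two real variables, $|Q_{ab}x_ax_b|\le A(W_ax_a^2+W_bx_b^2)/2$. For two binary variables, $Q_{ab}=0$. Summing gives $D-Q\succeq0$.

Put $T_a=1$ for binary variables and $T_a=\lceil\Gamma/\tau\rceil$ for real variables. Represent $u_a$ as the fraction of $+1$'s among units $s_{a,1},\dots,s_{a,T_a}$. Give these units the fields
\[
F_{a,t}(s)=\frac1{T_a}\Big[D_a\Big(u_a-\frac{t-1/2}{T_a}\Big)-\partial_aE(u)\Big].
\]
This map is affine in $s$. Its matrix has entries $(D-Q)_{ab}/(2T_aT_b)$, and so is symmetric and positive semidefinite.

Suppose that $s_{a,t}F_{a,t}(s)\ge0$ for all units, and let $u_a=k/T_a$. If $k>0$, some unit with $t\ge k$ equals $+1$, and therefore $\partial_aE\le D_a/(2T_a)\le\tau W_a$. If $k<T_a$, some unit with $t\le k+1$ equals $-1$, and therefore $\partial_aE\ge-\tau W_a$. Thus $u$ is an equilibrium.

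Finally, clear denominators and replace every field $F$ by $2F+1$. The result is a Gram network of polynomial size. Its stable states satisfy the weak inequalities above, so each of them yields a locally optimal cut.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:counter}]
Order the $N=7k+1$ units as blocks $k,k-1,\dots,1$, followed by a unit $r_0$. Block $g$ consists, in order, of
\[
r_g,\ c_{g1},\ f_{g1},\ c_{g2},\ f_{g2},\ c_{g3},\ f_{g3}.
\]
Put $o_g=f_{g3}$ and $o_0=r_0$. We also use the name of a unit for its value. The unit in position $i$ has $K_{ii}=d_i=100^{N+1-i}$. Set $h_1=2d_1+1$ and $h_i=-1$ for $i>1$. The nonzero off-diagonal entries, called couplings, are as follows.
\begin{itemize}
\item \emph{Followers.} The unit $f_{gt}$ has input $c_{gt}$. The unit $r_{g-1}$ has inputs $r_g,-f_{g1},f_{g2}$. A follower in position $i$ has coupling $\pm2d_i$ to each input, with the indicated sign.
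\item \emph{Latches.} The units $c_{g1},c_{g2},c_{g3}$ have \emph{arms} $r_g,c_{g1},c_{g2}$ and \emph{triggers} $o_{g-1},-o_{g-1},o_{g-1}$, respectively. The trigger coupling is $\pm2$. The \emph{dependants} of $c_{gt}$ are $f_{gt}$ and, if $t<3$, $c_{g,t+1}$. The arm coupling of a latch in position $i$ is $d_i$ plus the sum of its couplings to its dependants. These are defined for $t=3,2,1$ in turn.
\end{itemize}
For $i<j$ we have $|K_{ij}|\le2d_j$. The matrix with entries $K_{ij}/\sqrt{d_id_j}$ has unit diagonal and off-diagonal absolute row sums at most $4/9$. Hence $K\succeq0$.

The field of $r_k$ is always positive. The field of a follower has the sign of the sum of its inputs, because that sum is odd and all other terms total at most $d_i+2d_i/99+7<2d_i$. A latch that agrees with its arm has $s_iF_i\ge2d_i-3>0$. If a latch disagrees with its arm and agrees with its dependants, the large terms cancel. Its field is then twice its trigger minus one, and has the sign of the trigger.

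We prove the following by induction on $g$. Suppose that $r_g$ is held at $\sigma$ and all later units equal $-\sigma$. Then exactly one later unit is unstable at each step, until after $T_g$ steps all of them equal $\sigma$ and are stable. For $g\ge1$, the unit $o_g$ changes only in the last step.

For $g=0$ this holds with $T_0=0$. For $g\ge1$, the rules above force the following sequence.
\begin{enumerate}
\item The unit $r_{g-1}$ becomes $\sigma$, and the later units follow by induction. Once $o_{g-1}=\sigma$, the latch $c_{g1}$ flips, and then $f_{g1}$ flips.
\item The inputs of $r_{g-1}$ now sum to $-\sigma$, so it flips and the later units follow. Once $o_{g-1}=-\sigma$, the latch $c_{g2}$ flips, and then $f_{g2}$ flips.
\item The inputs of $r_{g-1}$ sum to $\sigma$ again, so it flips and the later units follow. Once $o_{g-1}=\sigma$, the latch $c_{g3}$ flips, and then $o_g$ flips.
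\end{enumerate}
Outside these moments, each follower agrees with the sign of its input sum, and each latch of block $g$ either agrees with its arm or agrees with both its dependants and its trigger. No other unit is therefore unstable. This gives $T_g=3T_{g-1}+9$, so $T_k\ge3^k$. The state $\sgn h$ is the starting configuration for $g=k$ and $\sigma=+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Compute a rational factorization $K=LDL^{\mathsf T}$, and round the rows of $L\sqrt D$ to dyadic vectors $v_i$ with $|\ip{v_i}{v_j}-K_{ij}|\le1/(8N)$. Let $\Lambda$ be the least power of two with $\Lambda^2\ge8N\max_ih_i^2$. Set $x_0=(\Lambda,0)$ and $x_i=(h_i/\Lambda,v_i)$, so that $\ip{x_i}{x_0}=h_i$.

For $\xi=(1,s)$ we have $\ip{x_0}v\ge1$ and $|\ip{x_i}v-F_i(s)|\le1/4$. Put $\varepsilon_0=1/(4(N+1)\max_j\|x_j\|^2)$. Changing each $\xi_j$ by at most $\varepsilon_0$ changes each of these inner products by at most $1/4$. Since $|F_i(s)|\ge1$, their signs are as claimed.
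\end{proof}

\end{document}
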